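# CKGConv with Polynomial Kernels: The Kernel Degree Needed to Match GD-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Kernel Graph Convolution Networks (CKGCNs) match the generalized-distance Weisfeiler–Lehman test (GD-WL) if their kernels may be arbitrary functions. We ask how nonlinear the kernel has to be. We prove that one scalar polynomial kernel, shared by all layers, suffices. On graphs with at most $n$ nodes, its degree is $2n-1$ for any distance and $O(\sqrt{D\log n})$ for shortest-path distance at diameter $D$. We then prove lower bounds that hold at every depth and width. The first upper bound is optimal up to a constant factor, and the second up to $O(\sqrt{\log D})$ when $D^4\le n\le 2^D$. For resistance distance and for random-walk encodings of every length $K\ge3$, a single pair of graphs forces degree $\Omega(\sqrt{n/\log n})$.

## 1 Introduction

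Polynomial graph filters and Graph Transformers use structural information in very different ways. A polynomial filter weights a pair of nodes by a *linear* function of their walk probabilities. A transformer may pass the same numbers through a neural network. CKGConv (Ma et al., 2024) covers both regimes by treating the kernel as a function of pseudo-coordinates.

The main expressiveness result of that work, its Proposition 3.1, states that globally supported CKGCNs reach GD-WL with a suitable kernel. The proof assigns an indicator kernel and a group of channels to every possible distance. For distances $0,\dots,D$, these are $D+1$ kernels, each of degree $D$ as a polynomial. It remains unclear how much of this nonlinearity is needed, and whether more layers can replace it.

We answer both questions in terms of the polynomial degree of the kernel:

- We strengthen the expressiveness result to *one channel and one kernel* $(\langle a,p\rangle+t)^q$. For shortest-path distance, the degree falls from $D$ to $O(\sqrt{D\log n})$.
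- We show that this is *nearly optimal at unlimited depth and width*, even on circulant graphs.
- We prove a square-root lower bound for *resistance distance and random-walk encodings simultaneously*.

The table lists the bounds. SPD, RD and RRWP stand for shortest-path distance, resistance distance and relative random walk probabilities.

| Pseudo-coordinates | Sufficient degree | Necessary at any depth and width |
|---|---|---|
| Arbitrary (worst case) | $2n-1$ | $n-1$, for even $n$ |
| SPD, diameter $\le D$ | $O(\sqrt{D\log n})$ | $\Omega(\sqrt{D\log n/\log D})$, for $D^4\le n\le2^D$ |
| 3-RRWP, regular graphs | $O(\sqrt{n\log n})$ | $\Omega(\sqrt{n/\log n})$ |
| RD, or $K$-RRWP with $K\ge3$ | $2n-1$ | $\Omega(\sqrt{n/\log n})$ |

## 2 Related Work

**Graph Transformers and GD-WL.** Zhang et al. (2023) introduced GD-WL and matched it with modified attention. Ma et al. (2024) matched it with convolution, and Stoll et al. (2025) with standard softmax attention. Black et al. (2024) and Flora et al. (2026) compare the tests obtained from different encodings. Gai et al. (2025) characterize spectral refinement through products of walk counts, with arbitrarily many factors. We know of no earlier lower bound on kernel degree that is polynomial in the graph size, and no sublinear upper bound.

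**Small Networks for WL Tests.** Aamand et al. (2022), Amir et al. (2023) and Bravo et al. (2024) reduce the size or feature dimension needed to match 1-WL. Our use of generic parameters to reach one channel follows the latter two works. Our bound $2n-1$ is an instance of encoding multisets by power sums (Zaheer et al., 2017; Maron et al., 2019).

**Equal Power Sums.** Our square-root upper bound rests on estimates for the order of vanishing of a polynomial at 1 (Borwein et al., 1999; Erdélyi, 2016). Krasikov and Roditty (1997) used the same principle to reconstruct sequences. Finding equal moments by pigeonhole is classical; see Bloch and Pólya (1932) and Bombieri and Vaaler (1987). Our circulant graphs adapt the gap-filling construction that Fox et al. (2025) devised for iterated sumsets.

## 3 Methodology

### 3.1 Preliminary: Generalized Distances

A *generalized distance* (GD) assigns an isomorphism-invariant vector $\mathbf P_{vu}\in\mathbb R^K$ to every ordered pair of nodes. As with a metric, we require that values taken when $v=u$ never occur when $v\ne u$. Examples are SPD, RD on connected graphs, and $K$-RRWP on graphs without isolated nodes:
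$$\mathbf P_{vu}=[\mathbf I,\mathbf M,\dots,\mathbf M^{K-1}]_{vu},\qquad \mathbf M_{vu}=\mathbf A_{vu}/\deg v .$$
GD-WL starts from the node attributes $\chi^0$ and iterates
$$\chi^{\ell+1}(v)=\operatorname{hash}\{\!\{(\mathbf P_{vu},\chi^\ell(u)):u\in V\}\!\}.$$

### 3.2 Graph Convolution with Polynomial Kernels

A *degree-$q$ CKGCN* has blocks
$$\mathbf x_v^{\ell+1}=U_\ell\Big(\mathbf x_v^\ell,\ \frac1{|V|}\sum_{u\in V}\mathbf x_u^\ell\odot\boldsymbol\psi_\ell(\mathbf P_{vu}),\ \deg v\Big),\tag{1}$$
where every coordinate of $\boldsymbol\psi_\ell$ is a polynomial of total degree at most $q$. The depth, the width and the functions $U_\ell$ are arbitrary. The input $\mathbf x_v^0$ is any function of the attribute of $v$, $\mathbf P_{vv}$ and $\deg v$. The output is any function of the multiset of final features. This includes feed-forward networks (FFNs), residual connections and degree scalers.

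For upper bounds we use only the scalar special case
$$x_v^{\ell+1}=\mathtt{FFN}_\ell\Big(x_v^\ell+\frac1{|V|}\sum_{u\in V}x_u^\ell\,\big(\langle a,\mathbf P_{vu}\rangle+t\big)^q\Big),\tag{2}$$
with an FFN on the input attributes and sum pooling at the output.

Degree $q$ **suffices** on a class of graphs if there are $a,t$ such that, for every $L$, some $L$-block network (2) has two properties:

1. For each $\ell\le L$, two nodes of any graphs in the class have equal $x^\ell$ exactly when they have equal $\chi^\ell$.
2. Two graphs have equal outputs exactly when their multisets of colors $\chi^L$ agree.

Degree $q$ **fails** on a pair of graphs if GD-WL separates them in one round, yet every degree-$q$ CKGCN (1) gives them the same output.

### 3.3 Theory: One Low-Degree Kernel Is as Expressive as GD-WL

Let $\kappa(D,\Lambda)$ be the largest order of vanishing at 1 of a nonzero integer polynomial of degree at most $D$ whose coefficients have absolute values summing to at most $\Lambda$. Theorem 2.2 of Erdélyi (2016), applied after dividing out a power of the variable, gives
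$$\kappa(D,\Lambda)\le 13\sqrt{D\log\Lambda}+4\qquad(\Lambda\ge2).\tag{3}$$

**Proposition 3.1.** *Consider any finite class of attributed graphs with at most $n$ nodes.*

*(a) For every GD, degree $2n-1$ suffices.*

*(b) For a GD with values in $\{0,\dots,D\}$, where $D\ge1$, degree $\kappa(D,2n^2)\le13\sqrt{D\log(2n^2)}+4$ suffices.*

*(c) For 3-RRWP on regular graphs, degree $\kappa(n,2n^2)+1=O(\sqrt{n\log n})$ suffices.*

See Appendix A.1 for the proof. Coding infinite distance by $n$, we find that degree $O(\sqrt{n\log n})$ suffices for SPD with no restriction on the diameter.

### 3.4 Theory: Depth and Width Cannot Replace Kernel Degree

Matching the moments at one node does not defeat a deep network, because any other node can detect a difference and broadcast it. We therefore construct graphs in which the moments match at all nodes at once.

Each pair below consists of connected graphs of equal order without node attributes. The letter $c$ denotes a positive absolute constant.

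**Proposition 3.2 (SPD).** *Let $\kappa=\kappa(D-2,\lfloor n/(8D^2)\rfloor)$, and suppose $\kappa\ge2$. For SPD, degree $\kappa-2$ fails on two circulant graphs with at most $n$ nodes and diameter at most $D$. In particular, degree $\lfloor c\sqrt{D\log n/\log D}\rfloor$ fails when $D$ is large and $D^4\le n\le2^D$.*

The optimal degree thus lies between $\kappa(D-2,\lfloor n/(8D^2)\rfloor)-1$ and $\kappa(D,2n^2)$. Appendix A.3 contains the proof.

**Proposition 3.3 (RD and RRWP).** *For all large $n$, there is a pair of simple unweighted graphs with at most $n$ nodes on which degree $\lfloor c\sqrt{n/\log n}\rfloor$ fails for RD, for $K$-RRWP with every $K\ge3$, and for their concatenation.*

The difficulty is that a kernel of $K$-RRWP has $\binom{K+q}{q}$ monomials, far too many for a direct counting argument. In Appendix A.4 we build exponentially many graphs whose varying walk probabilities, of all lengths, lie on one line. Only $q$ moments then need to agree.

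**Proposition 3.4.**

*(a) For all large $n$, degree $\lfloor c\sqrt{n/\log n}\rfloor$ fails for 3-RRWP on two regular graphs with at most $n$ nodes.*

*(b) For even $n\ge4$, degree $n-2$ fails for weighted SPD on two $n$-node graphs with real edge lengths.*

Both parts are proved in Appendix A.5.

## 4 Relationship with Previous Work

### 4.1 Polynomial Filters

With RRWP, $\langle a,\mathbf P_{vu}\rangle$ is an entry of a polynomial diffusion filter. Proposition 3.1 says that shifting one such filter and taking an *entrywise* power gives the full power of GD-WL. Proposition 3.3 says that the exponent must grow almost as fast as $\sqrt n$, however long the filter is. This quantifies the advantage of nonlinear kernels argued for by Ma et al. (2024).

For SPD, every increase in degree adds power. Indeed, Appendix A.3 applied to $(1-z)^{q+2}$ gives a pair on which degree $q$ fails and whose distance moments of order $q+1$ differ.

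### 4.2 The Prouhet–Tarry–Escott Problem

Suppose degree $q\ge1$ fails on two $n$-node graphs with rational pseudo-coordinates, such as RD or RRWP. By Lemma A.1, two distinct multisets of at most $n$ rational vectors then have equal moments of orders $0,\dots,q$. A generic rational projection and a rescaling turn them into distinct multisets of integers with equal power sums.

To our knowledge, the smallest such multisets available for general $q$ have size of order $q^2$ (see Borwein and Ingalls, 1994). Raising the exponent $1/2$ in Proposition 3.3 would therefore improve this classical bound.

## 5 Limitations

Like the result it strengthens, Proposition 3.1 assumes exact arithmetic and does not bound the FFN size. The lower bounds concern polynomial kernels only.

For SPD, a factor $O(\sqrt{\log D})$ remains, and near-optimality at unlimited depth is proved for $D^4\le n\le 2^D$. For RD and general RRWP, we do not close the gap between $\sqrt{n/\log n}$ and $n$.

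## 6 Conclusion

A single polynomial kernel gives CKGCN the power of GD-WL. The required degree is linear in $n$ for the worst distances. It is roughly $\sqrt D$ for shortest paths on graphs of polynomial size $n\ge D^4$, and roughly $\sqrt n$ for 3-RRWP on regular graphs. More layers, more channels and longer walks cannot bring the degree for RRWP below order $\sqrt{n/\log n}$.

## References

- Aamand, A., et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.
- Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
- Black, M., et al. Comparing graph transformers via positional encodings. ICML, 2024.
- Bloch, A. and Pólya, G. On the roots of certain algebraic equations. Proc. London Math. Soc. 33, 1932.
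- Bombieri, E. and Vaaler, J. Polynomials with low height and prescribed vanishing. In *Analytic Number Theory and Diophantine Problems*, 1987.
- Borwein, P., Erdélyi, T., and Kós, G. Littlewood-type problems on [0,1]. Proc. London Math. Soc. 79, 1999.
- Borwein, P. and Ingalls, C. The Prouhet–Tarry–Escott problem revisited. Enseign. Math. 40, 1994.
- Bravo, C., Kozachinskiy, A., and Rojas, C. On dimensionality of feature vectors in MPNNs. ICML, 2024.
- Erdélyi, T. Coppersmith–Rivlin type inequalities and the order of vanishing of polynomials at 1. Acta Arith. 172, 2016. arXiv:1406.2560.
- Flora, J., Black, M., Wong, W.-K., and Nayyeri, A. Understanding truncated positional encodings for graph neural networks. ICML, 2026.
- Fox, J., Kravitz, N., and Zhang, S. Finer control on relative sizes of iterated sumsets. arXiv:2506.05691, 2025.
- Gai, J., Du, Y., Zhang, B., Maron, H., and Wang, L. Homomorphism expressivity of spectral invariant graph neural networks. ICLR, 2025.
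- Krasikov, I. and Roditty, Y. On a reconstruction problem for sequences. J. Combin. Theory A 77, 1997.
- Ma, L., Pal, S., Zhang, Y., Zhou, J., Zhang, Y., and Coates, M. CKGConv: General graph convolution with continuous kernels. ICML, 2024.
- Maron, H., Ben-Hamu, H., Serviansky, H., and Lipman, Y. Provably powerful graph networks. NeurIPS, 2019.
- Pinkus, A. Approximation theory of the MLP model in neural networks. Acta Numerica 8, 1999.
- Stoll, T., Müller, L., and Morris, C. Generalizable insights for graph transformers in theory and practice. NeurIPS, 2025.
- Zaheer, M., et al. Deep sets. NeurIPS, 2017.
- Zhang, B., Luo, S., Wang, L., and He, D. Rethinking the expressive power of GNNs via graph biconnectivity. ICLR, 2023.

## A Theory and Proof

We repeatedly use one elementary fact. A polynomial $\sum_j a_jz^j$ vanishes to order at least $k$ at 1 if and only if $\sum_ja_jp(j)=0$ for every polynomial $p$ of degree less than $k$.

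### A.1 One Polynomial Kernel Simulates GD-WL

Take nodes $v\in V$ and $v'\in V'$ of two graphs in the class, possibly the same graph, and any coloring of their nodes. For each color $\gamma$, define the signed measure
$$\nu_\gamma=\frac1{|V|}\sum_{u\in V\text{ of color }\gamma}\delta_{\mathbf P_{vu}}-\frac1{|V'|}\sum_{u\in V'\text{ of color }\gamma}\delta_{\mathbf P_{v'u}}.$$
Call a measure *$q$-null* if it annihilates all polynomials of degree at most $q$.

**Lemma A.1.** *Let the class be finite and $q\ge1$. Suppose that, for every choice of nodes and coloring, all $\nu_\gamma$ are zero whenever all are $q$-null. Then degree $q$ suffices.*

*Proof.* Only finitely many measures $\nu_\gamma$ can occur. If such a measure $\nu$ is not $q$-null, then
$$(a,t)\mapsto\int(\langle a,p\rangle+t)^q\,d\nu(p)$$
is a nonzero homogeneous polynomial of degree $q$, since its coefficients are positive multiples of the moments of $\nu$. Fix $(a,t)$ at which none of these polynomials takes a value in $\{-1,0,1\}$. Let $\psi$ be the resulting kernel.

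At layer $\ell$, represent each color $\gamma$ of $\chi^\ell$ by a number $z_\gamma$. Let $y_v$ be the argument of the FFN in (2). Then
$$y_v-y_{v'}=\sum_\gamma z_\gamma\Big(\epsilon_\gamma+\int\psi\,d\nu_\gamma\Big),\qquad\epsilon_\gamma\in\{-1,0,1\}.$$

If $\chi^{\ell+1}(v)=\chi^{\ell+1}(v')$, the two hashed multisets agree. Their diagonal entries give $\chi^\ell(v)=\chi^\ell(v')$, so $y_v=y_{v'}$.

Suppose instead that the new colors differ. If all $\nu_\gamma$ were zero, the diagonal atoms would give $|V|=|V'|$, and the hashed multisets would agree. So some $\nu_\gamma$ is nonzero, and by hypothesis some $\nu_\gamma$ is not $q$-null. Hence $y_v-y_{v'}$ is a nonzero linear form in $z$.

Choose distinct numbers $z_\gamma$ at which none of these finitely many forms vanishes. Then $y_v$ and $\chi^{\ell+1}(v)$ determine each other. At layer $L$, choose distinct numbers so that different color histograms have different sums.

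Each FFN now has to take prescribed values on a finite set. A network with one hidden layer and a continuous nonpolynomial activation, such as GELU, can do so (Pinkus, 1999, Theorem 5.1). ∎

*Proof of Proposition 3.1.* We check the hypothesis of Lemma A.1.

(a) Each $\nu_\gamma$ has at most $2n$ atoms. For any one atom, a product of at most $2n-1$ affine functions vanishes at all the others but not at that one. So a $(2n-1)$-null $\nu_\gamma$ is zero.

(b) The polynomial $|V||V'|\sum_{j=0}^D\nu_\gamma(\{j\})z^j$ has integer coefficients whose absolute values sum to at most $2n^2$. If $\nu_\gamma$ is $q$-null, this polynomial vanishes to order at least $q+1$ at 1. For $q=\kappa(D,2n^2)$ it must be zero.

(c) Write $\mathbf P_{vu}=(p_0,p_1,p_2)$, and let the graph be $\Delta$-regular. The means of $p_0$ and $p_1^2$ over $u$ are $1/|V|$ and $1/(|V|\Delta)$. If all $\nu_\gamma$ are $q$-null with $q\ge2$, the two graphs therefore have the same $|V|$ and $\Delta$.

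The affine functions $p_0$, $\Delta p_1$ and $1-p_0-\Delta p_1$ indicate whether $u$ is $v$, a neighbor of $v$, or neither. Also $\Delta^2p_2\in\{0,\dots,n\}$. Multiply $\nu_\gamma$ by each indicator, at a cost of one degree, and apply the argument of (b) to $\Delta^2p_2$. ∎

### A.2 An Obstruction at Every Depth

**Lemma A.2.** *Let two unattributed graphs have their nodes divided into types, with equally many nodes of each type in both graphs. Suppose the following quantities depend only on the type of $v$, and not on the graph:*

- *$\deg v$ and $\mathbf P_{vv}$;*
- *$\sum_{u\text{ of type }\tau}p(\mathbf P_{vu})$, for each type $\tau$ and each polynomial $p$ of degree at most $q$.*

*If the multisets $\{\!\{\mathbf P_{vu}:v,u\in V\}\!\}$ of the two graphs differ, then degree $q$ fails on them.*

*Proof.* The input features depend only on type. If the features at layer $\ell$ do, the convolution in (1) equals
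$$\frac1{|V|}\sum_\tau\mathbf x^\ell_\tau\odot\sum_{u\text{ of type }\tau}\boldsymbol\psi_\ell(\mathbf P_{vu}),$$
which again depends only on the type of $v$. By induction, the outputs agree. On the other hand, the multiset of colors $\chi^1$ determines the multiset of all $\mathbf P_{vu}$, so GD-WL separates the graphs. ∎

### A.3 Shortest-Path Distance

*Proof of Proposition 3.2.* All intervals in this proof are intervals of integers. Put
$$\Lambda=\lfloor n/(8D^2)\rfloor,\qquad B=\Lambda D,\qquad R=4B,\qquad N=2(D-1)R+1\le n.$$

**The graphs.** Take a list of at most $\Lambda$ lengths in $[1,D-1]$. Place intervals of these lengths, called *gaps*, inside $[B,2B)$, each immediately preceded by a point of $[B,2B)$ that lies in no gap. Let $Q$ be their union, and set
$$T=\{0,1\}\cup\big([B,\infty)\setminus Q\big),\qquad S=\{x\in\mathbb Z:R-|x|\in T\}.$$
Form the Cayley graph of $\mathbb Z_N$ with generators $S\setminus\{0\}$. Since $0\in S$, its ball of radius $h$ about 0 is the image of the $h$-fold sumset $hS$.

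**The balls.** Let $Q_h$ arise from $Q$ by deleting the first $h-1$ points of each gap. Then
$$hT=[0,h]\cup\big([B,\infty)\setminus Q_h\big).$$
Indeed, sums with no term at least $B$ give $[0,h]$, and sums with exactly one give the second set. All other sums are at least $2B$, so they already belong to that set.

Next we show that
$$hS=\{x:hR-|x|\in hT\}.$$
By symmetry, it is enough to take $0\le x\le hR$. If $hR-x<2B$, every representation of $x$ as a sum of $h$ elements of $[-R,R]$ has only positive terms. Subtracting each term from $R$ matches representations over $S$ with representations of $hR-x$ over $T$. If $hR-x\ge2B$, we need $hS\supseteq[-(hR-2B),hR-2B]$. This holds for $h=1$, and follows inductively by adding $\{-R,0,R\}\subseteq S$.

For $h\le D-1$, the set $hS$ embeds in $\mathbb Z_N$. For $h=D$, it covers $\mathbb Z_N$. So the diameter is at most $D$, and for $h\ge1$ the ball has size
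$$\beta_h-2\sum_{\text{gap lengths }g}(g-h+1)_+,$$
where $\beta_h$ does not depend on the list.

**Matching the moments.** Let $f=\sum_{j=0}^{D-2}a_jz^j$ attain $\kappa$. Give the first graph $\max(a_j,0)$ gaps of length $j+1$, and the second $\max(-a_j,0)$. Their balls of radius $h$ differ in size by
$$-2\sum_ja_j(j+2-h)_+.$$
As $\kappa\ge2$, this expression vanishes at $h=0$ and $h=1$. So it is also valid at $h=0$, and the node degrees agree.

The spheres of radius $h\ge1$ differ in size by $2\sum_{j\ge h-2}a_j$, which is nonzero at $h=\deg f+2$. For a polynomial $p$, the sums $\sum_up(\mathbf P_{vu})$ in the two graphs therefore differ by
$$2\sum_ja_j\sum_{h=1}^{j+2}p(h).$$
The inner sum is a polynomial in $j$ of degree $\deg p+1$. The difference is thus zero when $\deg p\le\kappa-2$, and nonzero when $\deg p=\kappa-1$. Both graphs are vertex-transitive, so Lemma A.2 applies with one type.

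**The size of $\kappa$.** Let $D$ be large and $D^4\le n\le2^D$. Consider the polynomials of degree at most $D-2$ with coefficients in $[0,\lfloor\Lambda/D\rfloor]$. There are at least $n^{D/6}$ of them. Their Taylor coefficients at 1 of orders $0,\dots,k$ take at most $(nD^k)^{k+1}$ joint values.

For $k=\lfloor\frac14\sqrt{D\log n/\log D}\rfloor$, the latter number is $n^{(1/16+o(1))D}$. Two of the polynomials therefore share these Taylor coefficients, and their difference shows that $\kappa\ge k+1$. ∎

### A.4 Resistance Distance and Random Walks

Let $\Gamma=\mathbb F_2^r$ and $m=2^r$. For a surjection $\mu:\Gamma\to\{0,\dots,4\}$, call $\mu(\xi)$ the *level* of $\xi$. Define $G_\mu$ as follows.

1. Start with the classical Hadamard graph on two copies $X,Y$ of $\Gamma\times\{\pm1\}$. Here $(x,s)\in X$ is adjacent to $(\xi,t)\in Y$ when $st=(-1)^{x\cdot\xi}$.
2. Attach leaves $(\xi,t,i)$, for $1\le i\le\mu(\xi)$, to each $(\xi,t)\in Y$.
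3. For each $j$, add a set $W_j$ of $jm$ nodes, each adjacent to all nodes of $Y$ of level $j$.
4. Add one apex adjacent to all of $X$.

The graph is connected and has at most $23m$ nodes. Nodes of $X$ have degree $m+1$, and nodes of $Y$ of level $j$ have degree
$$d_j=m+j(m+1).$$
The types are $X$, the apex, and, for each level $j$, the nodes of $Y$, their leaves, and $W_j$. Define
$$\theta_\mu(x)=\sum_{\xi\in\Gamma}\frac{(-1)^{x\cdot\xi}}{d_{\mu(\xi)}},\qquad \Theta_\mu=\{\!\{\pm\theta_\mu(x):x\ne0\}\!\}.$$

**Lemma A.3.** *Suppose $\mu$ and $\mu'$ have level sets of the same sizes, and $\Theta_\mu\ne\Theta_{\mu'}$ have equal power sums of orders $1,\dots,q$. Then degree $q$ fails on $G_\mu,G_{\mu'}$ for every encoding in Proposition 3.3.*

*Proof.* Let $\sigma$ be the automorphism that flips all signs and fixes the apex and the nodes of each $W_j$. With $e_u$ the indicator of $u$,
$$\mathbf M^k_{vu}=\tfrac12\big[\mathbf M^k(e_u+e_{\sigma u})\big](v)+\tfrac12\big[\mathbf M^k(e_u-e_{\sigma u})\big](v).\tag{4}$$

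**The first term.** It is determined by the walk on $\sigma$-orbits. That walk moves from every $x$ to every $\xi$ with probability $1/(m+1)$, and back with probability $1/d_{\mu(\xi)}$. Up to relabeling, it therefore depends only on the level sizes. It is invariant under permuting the $x$'s, the $\xi$'s of one level together with their leaves, the leaves at one $\xi$, or one set $W_j$.

**The second term.** It vanishes if $\sigma$ fixes $u$ or $v$. For the remaining cases, define functions by
$$f_\xi(x,s)=s(-1)^{x\cdot\xi}\ \text{ on }X,\qquad g_\xi(\xi,t)=t,\qquad h_{\xi,i}(\xi,t,i)=t,$$
each being zero elsewhere. For $j=\mu(\xi)$, orthogonality of characters gives
$$\mathbf Mf_\xi=\frac m{d_j}g_\xi,\qquad \mathbf Mg_\xi=\frac{f_\xi}{m+1}+\sum_{i=1}^jh_{\xi,i},\qquad \mathbf Mh_{\xi,i}=\frac{g_\xi}{d_j}.\tag{5}$$
By the choice of $d_j$,
$$\mathbf M^2g_\xi=\frac1{d_j}\Big(\frac m{m+1}+j\Big)g_\xi=\frac{g_\xi}{m+1},\tag{6}$$
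with the *same* eigenvalue at every level. Finally, $e_u-e_{\sigma u}$ equals $tg_\xi$ for $u=(\xi,t)$, equals $th_{\xi,i}$ for $u=(\xi,t,i)$, and equals $\frac sm\sum_\xi(-1)^{x\cdot\xi}f_\xi$ for $u=(x,s)$.

**Pairs outside $X\times X$.** By (4) and (5), the sequence $(\mathbf M^k_{vu})_{k\ge0}$ is determined, in the same way in both graphs, by the two types and the following data:

- If one node is fixed by $\sigma$: whether $v=u$.
- If one node is $(x,s)\in X$ and the other is $(\xi,t)$ or one of its leaves: the sign $st(-1)^{x\cdot\xi}$.
- If both nodes carry an index $\xi$: whether these agree and, if so, whether the signs and leaf indices agree.

Given $v$, the number of nodes $u$ of a given type with given data depends only on the type of $v$. In the second case this holds because $\sigma$ exchanges the two signs.

**Pairs in $X\times X$.** For $v=(x,s)$ and $u=(x',s')$, equations (5) and (6) show that the second term of (4) is
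$$\tfrac12(m+1)^{-k/2}\,ss'\,\theta_\mu(x+x')\qquad\text{for even }k\ge2,\tag{7}$$
and zero for odd $k$. The value $\theta_\mu(0)$ depends only on the level sizes, so pairs with $x=x'$ behave identically in both graphs. For $x\ne x'$, we obtain for $K$-RRWP
$$\mathbf P_{vu}=\alpha+\beta\,ss'\,\theta_\mu(x+x').\tag{8}$$
The vectors $\alpha,\beta$ are common to both graphs, and $\beta\ne0$ when $K\ge3$.

**Resistance distance.** On any connected graph,
$$\mathrm{RD}(v,u)=\lim_{z\uparrow1}\sum_{k\ge0}z^k\Big(\frac{\mathbf M^k_{vv}}{\deg v}+\frac{\mathbf M^k_{uu}}{\deg u}-\frac{2\mathbf M^k_{vu}}{\deg u}\Big).$$
Indeed, the sum is the quadratic form of $(\operatorname{diag}(\deg)-z\mathbf A)^{-1}$ at $e_v-e_u$, which converges to that of the Laplacian pseudoinverse. So RD depends on the same data as above. By (7), it satisfies (8) with $\beta=-1/(m(m+1))$.

**Conclusion.** For each encoding, the multiset of pseudo-coordinates from $v$ to a type depends only on the type of $v$, apart from one contribution. That contribution is $\alpha+\beta\Theta_\mu$, seen from each node of $X$ within $X$. The sum of a polynomial of degree at most $q$ over it is determined by the first $q$ power sums of $\Theta_\mu$. The contribution itself differs between the two graphs. Lemma A.2 now applies. ∎

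**Lemma A.4.** *For large $m$, there are at least $(5/4)^{m-o(m)}$ surjections $\mu$ with the same level sizes and pairwise distinct multisets $\Theta_\mu$.*

*Proof.* Put
$$F_j(x)=\sum_{\mu(\xi)=j}(-1)^{x\cdot\xi},\qquad F=(F_0,\dots,F_4),\qquad\lambda=(F_1,F_2,F_3).$$
We use $\lambda(x)$ as a label from which $x$ can be recovered. Call $x\ne0$ *ambiguous* if $\lambda(x)=0$, or if $\lambda(x)=\pm\lambda(x')$ for some $x'\notin\{0,x\}$.

Choose the values of $\mu$ independently and uniformly. Fix distinct nonzero $x,x'$ and a sign $\epsilon$. Exactly $m/4$ indices $\xi$ satisfy $(-1)^{x\cdot\xi}-\epsilon(-1)^{x'\cdot\xi}=2$. Condition on all other values of $\mu$. The equation $\lambda(x)=\epsilon\lambda(x')$ then prescribes how many of these $m/4$ indices have each of the levels 1, 2 and 3. By Stirling's formula, this multinomial event has probability $O(m^{-3/2})$.

The same argument, with $m/2$ indices, bounds the probability of $\lambda(x)=0$. So the expected number of ambiguous points is $O(\sqrt m)$. Also $\mathbb EF_j(x)=0$ for $x\ne0$. By Markov's and Hoeffding's inequalities, at least half of all maps $\mu$ satisfy the following:

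- $\mu$ is surjective;
- at most $m^{2/3}$ points are ambiguous;
- $|F_j(x)|\le m^{2/3}$ for all $j$ and all $x\ne0$.

There are at most $4^m(m+1)$ ways to fix the level sets 1, 2, 3 and the size of level set 4. One such choice is shared by at least $(5/4)^m/(2m+2)$ of these maps. Within this family, $\lambda$ and all level sizes are fixed.

We claim that $\Theta_\mu$ determines $\{\!\{\pm F(x):x\ne0\}\!\}$. Since $\theta_\mu=\sum_jF_j/d_j$, it is enough to show that $\sum_jb_j/d_j=0$, with integers $|b_j|\le2m^{2/3}$, forces $b=0$. Clear denominators and reduce modulo $d_j$. As $d_i\equiv(i-j)(m+1)\pmod{d_j}$ and $\gcd(d_j,m+1)=1$, we get
$$d_j\ \Big|\ b_j\prod_{i\ne j}(i-j).$$
The right side has absolute value at most $48m^{2/3}<d_j$. So $b_j=0$, which proves the claim.

If $x$ is not ambiguous, $F(x)$ is the only member of this multiset whose three middle coordinates are $\lambda(x)$. Thus $\Theta_\mu$ determines $F_4$ outside the ambiguous points. By Fourier inversion, $F_4$ determines $\mu$ within the family. Hence at most $(2m+1)^{m^{2/3}}=e^{o(m)}$ members share any one multiset $\Theta_\mu$. ∎

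*Proof of Proposition 3.3.* Let $m$ be the largest power of two with $23m\le n$. For large $m$, multiplying an element of $\Theta_\mu$ by $d_0\cdots d_4$ gives an integer of absolute value at most $m^6$. The first $q$ power sums of $\Theta_\mu$ therefore take at most
$$(4m^{6q+1}+1)^q=e^{O(q^2\log m)}$$
joint values. For $q=\lfloor c\sqrt{n/\log n}\rfloor$ and small $c$, this is less than the number of multisets in Lemma A.4. Two of them have equal power sums, and Lemma A.3 applies. ∎

### A.5 Regular Graphs and Weighted Graphs

*Proof of Proposition 3.4.* (a) Let $k=\lfloor n/82\rfloor$. Choose $g_1,\dots,g_{2k}\in\{1,2\}$ with $g_j=g_{2k+1-j}$. There are $2^k$ choices. Let $T\subseteq[0,4k]$ be the set of the $2k+1$ partial sums, including 0, and put
$$S=[0,8k)\cup(16k+T)\subseteq\mathbb Z_{41k}.$$
On $\mathbb Z_{41k}\times\{0,1\}$, join $(x,0)$ to $(y,1)$ when $y-x\in S$. This graph is connected and regular of degree $\Delta=10k+1$. Translations and the map $(x,i)\mapsto(-x,1-i)$ show that it is vertex-transitive.

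The multiset of 3-RRWP values from a node depends on $T$ only through the vectors
$$(0,0,\rho(z)/\Delta^2),\qquad \rho(z)=|S\cap(S+z)|,\quad z\ne0.$$
We count the solutions of $\rho(z)=j$ for $1\le j\le2k$. All differences of elements of $S$ lie in $[-20k,20k]$, so there is no wraparound.

- If $|z|\le4k$, then $\rho(z)\ge4k>j$.
- If $4k<|z|\le8k$, then $\rho(z)=8k-|z|$. This gives two solutions.
- If $|z|=16k+y>8k$, then $\rho(z)=|T\cap[y,y+8k)|$. The intersection is a prefix or a suffix of $T$. It has size $j$ for exactly $g_j+g_{2k+1-j}$ values of $y$.

There are thus $2+4g_j$ solutions, so the $2^k$ graphs have distinct multisets of values $\rho(z)$. The first $q$ power sums of these multisets take $e^{O(q^2\log n)}$ joint values. Two graphs share them for $q=\lfloor c\sqrt{n/\log n}\rfloor$, and Lemma A.2 applies with one type.

(b) Let $C_{n-1}$ be the Chebyshev polynomial of degree $n-1$. Each of the equations $C_{n-1}(w-4)=\pm\frac12$ has $n-1$ roots in $(3,5)$, and the two root sets are disjoint. The equations differ only in their constant terms. By Newton's identities, the root sets have equal power sums through order $n-2$.

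Split $K_n$ into $n-1$ perfect matchings. For each equation, form a weighted graph by giving every matching one of the roots as its edge length, using each root once. Every edge is a shortest path, since two edges have total length greater than 6. Each node therefore sees each root exactly once, and Lemma A.2 applies with one type. ∎
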